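# One Sigmoid for All Symmetric Peak-Limited Sources: Stability Analysis of the Nonlinear PCA Learning Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlinear PCA rule is customarily run with a sigmoid for sub-Gaussian sources and a polynomial for super-Gaussian ones. We show that an amplitude bound can replace this knowledge of the densities. We study the averaged equation of the rule for independent symmetric sources of unit variance and amplitude at most $L$. One explicit sigmoid, depending only on $L$, makes separation locally exponentially stable for all such sources in every dimension. Among increasing functions with the same maximal slope, its worst-case rate is optimal within a factor tending to $\sqrt e$ as $L\to\infty$. The least degree of a polynomial with the same stability property is determined exactly by Hermite zeros. Without a fixed bound, no sigmoid and no analytic function suffices.

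For one neuron and identically distributed sources the result is global. With a sigmoid depending only on $L$ and the dimension, the neuron converges to the source with the largest initial weight in absolute value, whenever that source is unique. The proof produces a single entire function whose expectation is a contrast without spurious local minima, for all bounded symmetric i.i.d. sources in all dimensions.

## 1 Introduction

The *nonlinear PCA learning rule* [12] updates a weight matrix by

$$\mathbf W_{k+1}=\mathbf W_k+\mu_k[\mathbf x_k-\mathbf W_kg(\mathbf y_k)]g(\mathbf y_k)^T,\qquad \mathbf y_k=\mathbf W_k^T\mathbf x_k, \tag{1}$$

where the odd activation function $g$ acts on each element. Oja [11] computed when a separating matrix is a stable point of the averaged rule. His examples pair the hyperbolic tangent with flat densities and the powers $y^s$ with peaked ones, so the user must know what kind of signal is hidden in the mixture.

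Later algorithms estimate this information during learning and switch a sign accordingly [5, 8]; see [4] for a recent account of the stability theory. The closest work to ours is by Mathis and Douglas [9]. For the natural gradient algorithm, they showed that no fixed nonlinearity with a convergent Taylor series is universal, while a threshold nonlinearity works if its threshold is tuned to the source.

Sampled sound and digital images have bounded amplitudes, and a bound on the peak-to-RMS ratio is much weaker information than the shape of a density. We therefore ask: *can one fixed sigmoid in rule (1) separate all sources that obey a given peak bound?* The setting is as follows.

**Assumption 1.** The input is $\mathbf x=\mathbf O\mathbf u$ with $\mathbf O$ orthogonal. The sources $u_1,\dots,u_n$, $n\ge2$, are independent, symmetric and bounded, and have unit variance. They are called *$L$-limited* if $|u_i|\le L$ for all $i$, where $L\ge1$.

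The sources need not have densities, and their kurtoses may be positive, negative or zero. A *sigmoid* is an odd, bounded, nondecreasing $C^1$ function. We call it *concave* if it is concave on $[0,\infty)$.

The answer is yes. Theorem 1 gives the sigmoid, and Theorems 2 to 4 show what it must cost. These results concern local stability, as in [11]. Theorem 6 gives global convergence for one neuron and identically distributed sources.

The global results that we know of use more information or a different kind of criterion. They assume a suitably sub- or super-Gaussian density [1] or a nonzero kurtosis [2], or they minimize the range of the output [15], which is not an expectation. Likewise, the monotonicity of $E\{F(\mathbf z^T\mathbf u)\}$ as the weights become more unequal is known for particular laws, such as uniform ones [7] and Gaussian scale mixtures [3]. Theorem 5 gives one function $F$ that serves all bounded symmetric laws, for comparisons involving the largest weight.

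Section 2 explains the idea on an example. Section 3 states the results, first for $n$ neurons and then for one, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 A sigmoid that ignores the kurtosis: an example

For identically distributed sources, the deciding quantity in [11, Corollary 1] is

$$d(\alpha)=\alpha^{-1}E\{ug(\alpha u)\}-E\{g'(\alpha u)\}, \tag{2}$$

evaluated at the stationary length $\alpha$ of the weight vectors. Stability requires $d>0$.

**Example 1.** Let $u=0$ with probability $3/4$ and $u=\pm2$ otherwise. This source is super-Gaussian. For $g(y)=\tanh\beta y$ and $v=\tanh 2\alpha\beta$,

$$d/\beta=v/\operatorname{artanh}v-1+v^2/4<0,$$

because $\operatorname{artanh}v\ge v+v^3/3$. So no hyperbolic tangent separates such sources. The cubic does, but it fails for uniform sources, which are also 2-limited.

Now let $m_j=E\{u^j\}$. The power $y^s$ has $d(1)=m_{s+1}-sm_{s-1}$, which is the expression in [11, eq. (37)]. Each of these numbers can have either sign. However, their sum with weights $1/s!!$ telescopes:

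$$\sum_{s\text{ odd}}\frac{sm_{s-1}-m_{s+1}}{s!!}=1-\lim_{s\to\infty}\frac{m_{s+1}}{s!!}=1$$

for *every* bounded source. The corresponding function is

$$D(y)=\sum_{s\text{ odd}}\frac{y^s}{s!!}=e^{y^2/2}\int_0^ye^{-x^2/2}\,dx,\qquad D'(y)-yD(y)=1. \tag{3}$$

It solves Stein's equation [13] with a constant right side. This does not contradict the vanishing of (2) for a Gaussian source, since the expectations involving $D$ then diverge.

The identity suggests subtracting a small multiple of $D$ from a linear activation. It remains to control the length $\alpha$, which rule (1) chooses differently for each source.

## 3 Analysis of the averaged learning rule

In the coordinates $\mathbf Z=\mathbf O^T\mathbf W$, the averaged form of (1) is

$$d\mathbf Z/dt=E\{\mathbf u\,g(\mathbf u^T\mathbf Z)\}-\mathbf Z\,E\{g(\mathbf Z^T\mathbf u)\,g(\mathbf u^T\mathbf Z)\}. \tag{4}$$

For an odd $C^1$ function $g$, a source $u$ and $\alpha>0$, put

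$$Q=\alpha^{-1}E\{ug(\alpha u)\},\qquad B=E\{g^2(\alpha u)\},\qquad C=E\{g'(\alpha u)\},$$

$$A=E\{u^2g'(\alpha u)\}-B-2\alpha E\{ug(\alpha u)g'(\alpha u)\}.$$

Thus $d=Q-C$. A subscript $i$ refers to $u_i$ and $\alpha_i$. The matrix $\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ is stationary exactly when $Q_i=B_i$ for all $i$.

We say that $g$ *separates* the sources if, at some such matrix, all eigenvalues of the linearization of (4) have negative real parts. It separates them *at rate $\delta$* if these real parts are at most $-\delta$. Signs and permutations of the columns do not affect this notion.

The conditions of [11, Theorem 1] take a simple form when the $C_i$ are nonnegative.

**Lemma 1.** *At a stationary point $\operatorname{diag}(\alpha_i)$ with all $C_i\ge0$, the eigenvalues are real. They are the numbers $A_i$ together with two numbers for each pair $i<j$. The larger of these two lies between $-\max(d_i,d_j)$ and $-\min(d_i,d_j)$.*

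### 3.1 The multi-unit case

Put $M=\sqrt{L^2+1}$ and $\delta_L=1/(MD(M))$. Define

$$g_L(y)=y-\delta_L\,(D(y)-y)\qquad(|y|\le M), \tag{5}$$

and let $g_L$ be constant on each side of this interval.

**Theorem 1.** *The function $g_L$ is a concave sigmoid with maximal slope 1. For every $n$, it separates every family of $L$-limited sources at rate $\delta_L$. The stationary lengths $\alpha_i$ are unique and lie in $(1,M/L)$.*

**Note 1.** The sources may all have different laws. For example, $g_2$ separates any collection of uniform sources, binary sources and sources from Example 1 at rate $\delta_2\approx0.030$.

The rate falls quickly with $L$, and this is unavoidable. Replacing $g(y)$ by $\beta g(\beta y)$ only rescales $\mathbf Z$ and time, so rates should be compared at equal maximal slope. Let $\phi$ denote the standard Gaussian density.

**Theorem 2.** *For each $L$ there is an $L$-limited source law with the following property. If all sources have this law, no odd $C^1$ function with $0\le g'\le1$ separates them at a rate greater than $\bar\delta_L$, where*

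$$\bar\delta_L\sim 2\phi(L)/L,\qquad \bar\delta_L/\delta_L\to\sqrt e\qquad(L\to\infty).$$

For polynomial activations there is an exact threshold. Let $He_m$ be the Hermite polynomial of degree $m$ for the weight $\phi$.

**Theorem 3.** *Let $s\ge3$ be odd, and let $\xi$ be the largest zero of $He_{(s+3)/2}$. Some odd polynomial of degree at most $s$ separates every family of $L$-limited sources if and only if $L<\xi$.*

**Note 2.** For $s=3,5,7$ the thresholds are $\sqrt3$, $(3+\sqrt6)^{1/2}$ and $(5+\sqrt{10})^{1/2}$. The largest zero of $He_m$ is asymptotic to $2\sqrt m$ [14], so the least degree is asymptotic to $L^2/2$.

Finally, the activation has to depend on the bound. The next result is the counterpart for rule (1) of the negative theorem in [9]. It allows arbitrary growth of $g$, and its counterexample is a bounded source.

**Theorem 4.** *Let $g$ be a sigmoid, or an odd function that is real analytic on $\mathbb R$. There is a smooth, symmetric, compactly supported density of unit variance such that $g$ does not separate sources that all have this density.*

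### 3.2 The one-unit case

For one neuron, (4) becomes

$$d\mathbf z/dt=E\{\mathbf u\,g(\mathbf z^T\mathbf u)\}-\mathbf z\,E\{g^2(\mathbf z^T\mathbf u)\}. \tag{6}$$

The identity (3) controls the equation only near the sources. To control mixtures as well, we use a function of faster growth. Put $\gamma=10^{-3}$ and

$$\ell(\tau)=\gamma\sqrt{\log(1+\tau)},\qquad \Lambda(\tau)=\int_0^\tau\ell,\qquad f(y)=\int_0^\infty\tau\sinh(\tau y)\,e^{-\Lambda(\tau)}\,d\tau. \tag{7}$$

Since $\ell\to\infty$, the function $f$ is entire. It is odd, and its odd Taylor coefficients are positive. It depends on neither $L$ nor $n$.

**Theorem 5.** *Let the sources in Assumption 1 be identically distributed. If $1/2\le\|\mathbf z\|\le2$, $z_1=\max_i|z_i|$ and $0<z_2<z_1$, then*

$$\Delta:=\frac{E\{u_2f(\mathbf z^T\mathbf u)\}}{z_2}-\frac{E\{u_1f(\mathbf z^T\mathbf u)\}}{z_1}\ \ge\ 1-\frac{z_2}{z_1}. \tag{8}$$

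**Theorem 6.** *Fix $L$ and $n$, put $Y=2L\sqrt n$, and let $0<\varepsilon\le1/(2f'(Y))$. Let $g$ be any concave sigmoid equal to $y-\varepsilon f(y)$ on $[-Y,Y]$. Suppose that the $n$ sources are identically distributed and $L$-limited, and that $|z_i(0)|>|z_j(0)|$ for all $j\ne i$. Then the solution of (6) satisfies*

$$\mathbf z(t)\to\alpha\operatorname{sign}(z_i(0))\,\mathbf e_i,\qquad z_j(t)=O(e^{-\varepsilon t})\quad(j\ne i),$$

*where $\mathbf e_i$ is the $i$-th unit vector and $\alpha$ is the unique positive solution of $Q=B$.*

**Note 3.** Such sigmoids exist, because $y-\varepsilon f(y)$ is increasing and concave on $[0,Y]$. The excluded initial vectors form a set of measure zero, so an isotropic random start finds each source with probability $1/n$. Once a source has been projected out, the same $g$ applies to the remaining $n-1$.

If the length of the weight vector is held fixed, as in [5], no parameter is needed at all. Let $F(y)=\int_0^yf$.

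**Corollary 1.** *For every $n$ and all identically distributed sources satisfying Assumption 1, the local minima of $E\{F(\mathbf z^T\mathbf u)\}$ on the unit sphere are exactly the points $\pm\mathbf e_i$. Gradient descent flow on the sphere converges to $\operatorname{sign}(z_i(0))\,\mathbf e_i$ whenever $|z_i(0)|>|z_j(0)|$ for all $j\neq i$.*

## 4 Conclusions

For symmetric sources, the nonlinear PCA rule does not need to know whether the densities are flat or peaked. A bound on the peak-to-RMS ratio is enough to choose a sigmoid that makes separation stable. Up to a constant factor, the best worst-case rate at unit slope is $e^{-L^2/2}/L$. For identically distributed sources, a suitable sigmoid also makes a single neuron converge from almost every initial weight.

All statements concern the averaged equation with exact whitening. The multi-unit results are local, and we make no global claim for sources with different laws. The sigmoid (5) has a usable rate for small $L$. In contrast, the constant $\varepsilon$ in Theorem 6 is far too small for computation. That theorem settles whether a sigmoid free of spurious attractors exists for this class, and leaves open how fast one can be.

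## 5 Appendix

**Proof of Lemma 1.** Write $\mathbf Z=\operatorname{diag}(\alpha_i)+(e_{ij})$. We recall the linearization from [11]; for bounded sources it needs only $g\in C^1$. By independence, symmetry and $Q_i=B_i$, it is $\dot e_{ii}=A_ie_{ii}$ and

$$\dot e_{ij}=-(d_j+\alpha_i^2B_iC_j)\,e_{ij}-\alpha_i\alpha_jB_jC_i\,e_{ji}\qquad(i\ne j).$$

The block for $(e_{ij},e_{ji})$ has the same trace and determinant as the symmetric matrix $-\operatorname{diag}(d_j,d_i)-\mathbf v\mathbf v^T$, where $\mathbf v=(\alpha_i\sqrt{B_iC_j},\ \alpha_j\sqrt{B_jC_i})^T$. Its larger eigenvalue is at most $-\min(d_i,d_j)$. Testing on a unit vector orthogonal to $\mathbf v$ shows that it is at least $-\max(d_i,d_j)$. ∎

**Proof of Theorem 1.** Write $g=g_L$ and $\delta=\delta_L$. By (3), $g'(y)=1-\delta yD(y)$ on $[0,M]$. This decreases from 1 to 0, so $g$ is a concave sigmoid. The ratio $k(y)=g(y)/y$ decreases strictly on $[0,\infty)$ from $k(0)=1$, and

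$$k(M)=1-M^{-2}+\delta>L^2/M^2\ge1/2.$$

Let $u$ be $L$-limited and $y=\alpha u$. Then $Q=E\{u^2k(y)\}$ decreases strictly with $\alpha$, and $B$ is nondecreasing. The difference

$$Q-B=E\{u^2k(y)\,(1-\alpha^2k(y))\}$$

is positive at $\alpha=1$ and negative at $\alpha=M/L$. Hence it has a unique zero, which lies between these values.

At this zero $|y|<M$, so (5) gives

$$Q=1+\delta-\delta\alpha^{-2}E\{yD(y)\},\qquad C=1-\delta E\{yD(y)\}\ge0.$$

Therefore $d=\delta+\delta(1-\alpha^{-2})E\{yD(y)\}\ge\delta$. Since $2\alpha^2k(y)\ge1$, we also have

$$-A=B+E\{u^2g'(y)(2\alpha^2k(y)-1)\}\ge B=d+C\ge\delta.$$

Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** Put $w=\phi(L)/L$ and choose $\eta\in(0,1]$ with $\eta\phi(\eta)=w$. Let $\nu$ be the measure with density $\phi$ on $\eta<|u|<L$ and atoms of mass $w$ at $\pm L$. For an odd $C^1$ function $h$, the identity $(uh-h')\phi=-(h\phi)'$ gives

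$$\int(uh-h')\,d\nu=2w\,\big(h(\eta)/\eta-h'(L)\big).$$

Taking $h(u)=u$ shows that the law $\nu/\nu(\mathbb R)$ has unit variance. Taking $h(u)=g(\alpha u)/\alpha$ shows that, for this law and every $\alpha$,

$$d(\alpha)\le\bar\delta_L:=2w/\nu(\mathbb R).$$

By Lemma 1, some eigenvalue is at least $-\bar\delta_L$. Finally, $\nu(\mathbb R)\to1$ and $\delta_L\sim2\phi(M)/M\sim2e^{-1/2}\phi(L)/L$. ∎

**Proof of Theorem 3.** Put $m=(s+3)/2$. The Gauss quadrature weights on the zeros of $He_m$ define a symmetric probability law with Gaussian moments up to order $2m-1=s+2$ [14]. It is $L$-limited if $L\ge\xi$. For this law, every odd polynomial of degree at most $s$ has $d\equiv0$. At a stationary point we then have $C_i=B_i\ge0$, and Lemma 1 gives a zero eigenvalue.

Now let $L<\xi$, and let $P$ be the polynomial $He_m(u)/(\xi^2-u^2)$. Define

$$W_0=(\xi^2-u^2)P^2=He_mP,\qquad W_1=1-P^2\Big/\!\int P^2\phi.$$

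Both are even, have degree at most $s+1$, and have Gaussian mean zero. On $[-L,L]$ the polynomial $W_0$ is nonnegative and vanishes only at zeros of $P$, where $W_1=1$. So $W=W_0+\kappa W_1$ is strictly positive on $[-L,L]$ for small $\kappa>0$.

Since $He_{2j}=uHe_{2j-1}-He_{2j-1}'$, we can write $W=h'-uh$ with $h$ an odd polynomial of degree at most $s$. Take $g(y)=y-\varepsilon h(y)$. The following estimates are uniform over $L$-limited laws as $\varepsilon\downarrow0$.

On $[1/2,2]$ we have $Q-B=1-\alpha^2+O(\varepsilon)$, so there is a zero $\alpha=1+O(\varepsilon)$. At this zero,

$$A=-2+O(\varepsilon),\qquad C=1+O(\varepsilon),\qquad d=\varepsilon E\{W(u)\}+O(\varepsilon^2)>0.$$

Lemma 1 applies. ∎

**Proof of Theorem 4.** We indicate the density by a subscript. The quantities $Q_p,B_p,d_p$ are linear in $p$, and for the smooth densities used below

$$d_p(\alpha)=\alpha^{-1}\int g(\alpha u)\,(up+p')\,du. \tag{9}$$

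In particular $d_\phi\equiv0$ when $g$ has at most polynomial growth in mean square.

Call $\alpha>0$ a *root* if $Q_p=B_p>0$. At a root, the Cauchy–Schwarz inequality gives $\alpha^2B_p\le1$. If $B_p=0$, then $g(\alpha u)$ and $g'(\alpha u)$ vanish almost surely, and $d_p=0$. At any stationary point with all $d_i\le0$ we have $C_i=B_i-d_i\ge0$. By Lemma 1 it therefore suffices to find $p$ with $d_p\le0$ at every root. A linear $g$ has $d\equiv0$, so assume that $g$ is nonlinear.

*Case 1: $\int_0^Yg^2$ grows at most polynomially in $Y$.* This includes all sigmoids. Consider symmetric unit-variance densities with $p\le2\phi$ everywhere and $p\ge\phi/2$ on $[-1,1]$. Their roots lie in a common interval $[a,b]\subset(0,\infty)$, for the following reasons.

- For large $\alpha$, $\alpha^2B_p\ge\phi(1)\,\alpha\int_0^\alpha g^2>1$.
- For a sigmoid, $B_p\le\alpha^2Q_p\sup_y(g(y)/y)$, which excludes small roots.
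- For analytic $g$ with leading term $cy^j$, we have $Q_p=\alpha^{j-1}(cE\{u^{j+1}\}+o(1))$ and $B_p=O(\alpha^{2j})$, uniformly in $p$ as $\alpha\to0$. This also excludes small roots.

The function $Q_\phi-B_\phi$ is analytic in $\alpha>0$, and $B_\phi>0$. Hence the Gaussian has finitely many roots $\alpha_j$, possibly none.

We claim that some even test function $q$ has $\int q=\int u^2q=0$ and $d_q(\alpha_j)<0$ for all $j$. Otherwise, separation in finite dimensions gives numbers $c_j\ge0$, not all zero, with $\sum_j c_jd_q(\alpha_j)=0$ for all even test functions with $\int q=\int u^2q=0$. The function $h(u)=\sum_jc_jg(\alpha_ju)/\alpha_j$ then satisfies $uh-h'=\lambda_0+\lambda_1u^2$ for some constants. By (3),

$$h(u)=\lambda_1u-(\lambda_0+\lambda_1)D(u).$$

The growth assumption forces $h$ to be linear. But for a sigmoid, $h$ is bounded and nonzero. For analytic $g$, every nonzero Taylor coefficient of $g$ gives one of $h$. This contradiction proves the claim.

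Let $p_0=\phi+\varepsilon q$, so that $d_{p_0}=\varepsilon d_q$. For small $\varepsilon>0$ we have $|\varepsilon q|\le\phi/4$, and every $\alpha\in[a,b]$ satisfies $Q_{p_0}\ne B_{p_0}$ or $d_{p_0}<0$. By compactness, this alternative survives small uniform changes of $Q,B,d$ on $[a,b]$. Cut off $p_0$ smoothly far from the origin, and restore its mass and variance by small even corrections supported in $[-1,1]$. The resulting density has the required property.

*Case 2: $g$ is analytic and $\int_0^Yg^2$ is not polynomially bounded.* Let $g_sy^s$ be the first nonzero Taylor term with $s\ge3$. By perturbing and cutting off $\phi$ as above, choose a smooth, even, compactly supported density $p_0$ of unit variance with $g_s(m_{s+1}-sm_{s-1})<0$. There are then $a,c_0>0$ with

$$d_{p_0}(\alpha)\le-c_0\alpha^{s-1}\qquad(0<\alpha\le a).$$

Fix a smooth, even, compactly supported unit-variance density $\psi$ that is positive on $[-1,1]$ and has finite Fisher information. Write $\psi_N(u)=\psi(u/N)/N$. For large $N$, put

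$$p_1=(1-w)\psi_{1/2}+w\psi_N,\qquad p=(1-\varepsilon)p_0+\varepsilon p_1,$$

with $w=3/(4N^2-1)$ and $\varepsilon=N^{-2s-4}$. Both densities have unit variance. By convexity, the Fisher information of $p_1$ is bounded in $N$. Below, $c$ denotes positive constants independent of $N$.

For $\alpha\le1/N$, Taylor's theorem gives $|d_{p_1}|\le cN^{s+1}\alpha^{s-1}$. At a root $\alpha\ge1/N$ of $p$, we have $\varepsilon B_{p_1}\le\alpha^{-2}$, so (9) and Cauchy–Schwarz give $\varepsilon|d_{p_1}|\le c\sqrt\varepsilon\,\alpha^{-2}$. In both cases $\varepsilon|d_{p_1}|\le c\alpha^{s-1}/N$. Thus $d_p<0$ at every root in $(0,a]$ once $N$ is large.

For $\alpha\ge a$, on the other hand,

$$\alpha^2B_p\ge c\,N^{-2s-7}\int_0^{aN}g^2.$$

The right side exceeds 1 for arbitrarily large $N$, and for these $N$ there is no root beyond $a$. ∎

**Proof of Theorem 5.** By symmetry, assume that all $z_i\ge0$. Write $a=z_1$, $b=z_2$ and $\rho=b/a$.

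*Step 1: an integral representation.* The function $K(x)=\log E\{e^{xu}\}$ is convex. Jensen's inequality in the variable $u^2$ gives $K(x)\ge\log\cosh x$. Hence

$$K'(x)\ge K(x)/x\ge\tfrac25\min(x,1)\qquad(x>0). \tag{10}$$

Put

$$S(\tau)=\sum_iK(z_i\tau),\qquad \langle h\rangle=\int_0^\infty h(\tau)\,e^{S(\tau)-\Lambda(\tau)}\,d\tau.$$

As the sources are bounded, $S$ grows at most linearly. So all integrals below converge, and boundary terms at infinity vanish.

Independence and symmetry give $E\{u_if(\mathbf z^T\mathbf u)\}=\langle\tau K'(z_i\tau)\rangle$. With $J(\tau)=K'(a\tau)-K'(b\tau)\ge0$, this yields

$$b\Delta=(1-\rho)\langle\tau K'(b\tau)\rangle-\rho\langle\tau J\rangle. \tag{11}$$

The function $J$ can be large where $K'$ rises steeply. We show that such places carry little weight. To do so we split $\langle\tau J\rangle$ using the increasing function

$$\omega(\tau)=\frac{b\tau}{1-\rho+b\tau}.$$

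*Step 2: the part with weight $1-\omega^2$.* We have

$$(1-\omega^2)\tau\le2(1-\omega)\tau=2(1-\rho)\omega/b,\qquad J\le S'/a.$$

Integration by parts gives $\langle\omega S'\rangle=\langle\omega\ell\rangle-\langle\omega'\rangle\le\langle\omega\ell\rangle$. Therefore

$$\rho\langle(1-\omega^2)\tau J\rangle\le(1-\rho)\,\langle2\omega\ell/a^2\rangle. \tag{12}$$

*Step 3: the part with weight $\omega^2$.* Put $\sigma=\rho^2$ and $\theta=\sigma-1-\log\sigma$. For a function $h$, define

$$\mathcal Rh(\tau)=h(\sigma\tau)-h(\tau)+(1-\sigma)\tau h'(\tau)=\int_{\sigma\tau}^\tau\big(h'(\tau)-h'(x)\big)\,dx.$$

Let $V=\Lambda-S-2\log\omega$, and let $E_V$ denote expectation under the probability density proportional to $e^{-V}$. A change of variable gives $E_V\{e^{V(\tau)-V(\sigma\tau)}\}=1/\sigma$, and integration by parts gives $E_V\{\tau V'\}=1$. Jensen's inequality then yields $E_V\{\mathcal RV\}\ge-\theta$.

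The function $-\log\omega$ is $-\log\tau$ plus a concave function, so $\mathcal R(-\log\omega)\le\theta$. It follows that

$$\langle\omega^2\mathcal RS\rangle\le\langle\omega^2(\mathcal R\Lambda+3\theta)\rangle. \tag{13}$$

We estimate the three terms in (13). First, keep only the summand $K(a\tau)$ of $S$, and only the range $\sigma\tau\le x\le\rho\tau$. This gives

$$\mathcal RS\ge a\rho(1-\rho)\,\tau J.$$

Second, $\ell(x)/\sqrt x$ is decreasing, so for $x\le\tau$,

$$x\ell'(x)\le\frac{\gamma^2}{2\ell(x)}\le\frac{\gamma^2}{2\ell(\tau)}\sqrt{\tau/x}.$$

Since $x-\sigma\tau\le(1-\sigma)x$ in this range,

$$\mathcal R\Lambda=\int_{\sigma\tau}^\tau(x-\sigma\tau)\,\ell'(x)\,dx\le\frac{2(1-\rho)^2\gamma^2\tau}{\ell(\tau)}.$$

Third,

$$\theta=\int_\rho^1\frac{2(1-x^2)}{x}\,dx\le4(1-\rho)\log\frac1\rho\le\frac{4(1-\rho)^2}{\sqrt\rho}.$$

Treating $\rho\ge1/2$ and $\rho<1/2$ separately shows that $\omega\le2\rho(1+a\tau)$. Since $\omega\le\sqrt\omega$, we get $3\theta\omega\le17(1-\rho)^2\sqrt{1+a\tau}$.

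Substituting these bounds in (13), and combining the result with (11) and (12), we obtain

$$\frac{b\Delta}{1-\rho}\ge\big\langle\tau K'(b\tau)-\omega\Gamma\big\rangle,\qquad
\Gamma(\tau)=\frac{2\gamma^2\tau}{a\ell(\tau)}+\frac{17\sqrt{1+a\tau}}{a}+\frac{2\ell(\tau)}{a^2}. \tag{14}$$

The function $\Gamma$ is increasing, and $\Gamma(\tau)/\tau$ is decreasing.

*Step 4: large $\tau$ dominates.* Define $\tau_0$ by $\ell(\tau_0)=1/(60a)$. Then $\log(1+\tau_0)>250/a^2$, so $\tau_0>(250/a^2)^6/720$. As $a\le2$, each of $\tau_0$, $a\tau_0$ and $a^3\tau_0$ exceeds $10^7$. Hence

$$\frac{\Gamma(\tau_0)}{\tau_0}=120\gamma^2+\frac{17\sqrt{1+a\tau_0}}{a\tau_0}+\frac1{30a^3\tau_0}<\frac1{10}.$$

For $\tau\ge\tau_0$, (10) gives $K'(b\tau)\ge\omega/5$. Indeed, $b\tau\ge1$ if $\rho\ge1/2$, and $\omega\le\min(2b\tau,1)$ otherwise. Thus the function inside the bracket in (14) is at least $\omega(\tau)\tau/10$ for $\tau\ge\tau_0$. It is at least $-\omega(\tau_0)\tau_0/10$ for $\tau\le\tau_0$.

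It remains to compare the weights. By (10) and $a\tau_0\ge1$,

$$S'(\tau_0)\ge\frac{2\|\mathbf z\|^2}{5a}\ge\frac1{10a},\qquad \Lambda(3\tau_0)\le3\sqrt3\,\tau_0\,\ell(\tau_0)\le\frac{\tau_0}{10a}.$$

By convexity of $S$, we have $S-\Lambda\ge S(\tau_0)$ on $[2\tau_0,3\tau_0]$. On $[0,\tau_0]$ we have $S-\Lambda\le S(\tau_0)$. Retaining only these two intervals in (14) gives

$$\frac{b\Delta}{1-\rho}\ge\frac{2-1}{10}\,\omega(\tau_0)\,\tau_0^2\,e^{S(\tau_0)}.$$

Finally, $S(\tau_0)\ge0$ and $\omega(\tau_0)\ge b/3$, so the right side is at least $b$. This is (8). ∎

**Proof of Theorem 6.** Put $r=\|\mathbf z\|$, $y=\mathbf z^T\mathbf u$ and $k(y)=g(y)/y$. Then $0<k\le1$ everywhere, and $k\ge1/2$ on $[-Y,Y]$. Equation (6) gives

$$r\,dr/dt=E\{y^2k(y)(1-r^2k(y))\}.$$

This is positive for $0<r<1$. If $r\ge3/2$, then $3|y|/(2r)\le Y$, so

$$g(|y|)\ge g\big(3|y|/(2r)\big)\ge3|y|/(4r).$$

Hence $r^2k(y)>1$, and $dr/dt<0$. Every nonzero solution therefore enters the shell $1/2\le r\le2$ and stays there. In this shell $|y|\le Y$.

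The vector field is $C^1$ and commutes with signed permutations of the coordinates. So the hyperplanes $z_j=0$ and $z_j=\pm z_l$ are invariant. After relabelling and changing signs, we may assume that $z_1>z_j\ge0$ for all $j\ne1$ and all $t$.

Let $\rho=z_j/z_1>0$. In the derivative of $\log\rho$, both the decay term of (6) and the linear part of $g$ cancel. Inside the shell, Theorem 5 therefore gives

$$\frac d{dt}\log\rho=-\varepsilon\Delta\le-\varepsilon(1-\rho).$$

Thus $\rho/(1-\rho)=O(e^{-\varepsilon t})$, and consequently

$$dz_1/dt=z_1\big(Q(z_1)-B(z_1)\big)+o(1).$$

The function $Q-B$ is nonincreasing on $(0,\infty)$ and strictly decreasing on $(0,2]$. It is positive on $(0,1)$ and negative at $3/2$. So it has a unique zero $\alpha$, and $z_1\to\alpha$. ∎

**Proof of Corollary 1.** The flow is $d\mathbf z/dt=-(\mathbf I-\mathbf z\mathbf z^T)E\{\mathbf uf(\mathbf z^T\mathbf u)\}$. Its coordinate ratios obey the equation of the preceding proof with $\varepsilon=1$, which proves convergence.

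Now take a unit vector with at least two nonzero coordinates. By symmetry, assume that $z_1=\max_i|z_i|$ and $z_2>0$. Rotate it in the $(z_1,z_2)$ plane towards $z_2=0$. For every positive angle before $z_2$ reaches zero, the derivative of the criterion is $-z_1z_2\Delta<0$. The starting point is therefore not a local minimum. The criterion attains its minimum on the sphere and takes the same value at all the points $\pm\mathbf e_i$, so these are exactly the local minima. ∎
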